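# Semifactual Explanations Are Hard for Every Non-Trivial Mean-Pooled GCN

Claude

*Autonomous unpublished manuscript*

## Abstract

A semifactual explanation for a graph neural network applies as many edge perturbations as possible, from a given allowed set, without changing the predicted label. Known lower bounds for such explanation problems are existential: the network is part of the input, or it is designed for the reduction. We show that for graph convolutional networks (GCNs) no design is needed.

Fix any GCN with rational weights, ReLU, leaky ReLU or identity activations, mean pooling and an affine or ReLU head, evaluated in exact arithmetic. Fix also any set of rational feature vectors. Either one class is most probable on all graphs, or all of the following hold on graphs whose degree is bounded by a constant depending on the network and the features. It is NP-hard to tell whether no perturbation, or almost all of them, can be applied. Computing the optimal distance is $\mathbf{FP}^{\mathbf{NP}[\log n]}$-complete. The explanation itself cannot be computed in $\mathbf{FP}^{\mathbf{NP}[\log n]}$ unless $\mathbf P=\mathbf{NP}$, nor in time $2^{o(n)}$ under the Exponential Time Hypothesis. Corresponding results hold for counterfactuals.

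## 1 Introduction

Post-hoc explanations for Graph Neural Networks (GNNs) are often defined through edge perturbations. A counterfactual is a closest perturbed graph with a different label. A semifactual is a farthest perturbed graph with the same label. Alfano et al. [2026] introduced the problem SG of computing a semifactual for graph classification. They state that its decision version is $\mathbf{NP}$-complete and that SG is $\mathbf{FP}^{\mathbf{NP}[\log n]}$-complete, with the network as part of the input. Sandrock et al. [2026] showed that related explanation problems remain hard for certain fixed networks, constructed from logical formulas.

These results show that *some* networks are hard to explain. A user, however, has one trained network, whose weights were not chosen by a reduction. It was conceivable that small, shallow or linear networks, or even most networks, admit efficient exact explanations. We rule this out for mean-pooled networks built from the GCN layers of Kipf and Welling [2017], which are also the layers used in the experiments of Alfano et al. [2026].

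**Example 1.** Give every node the feature $1$, and take one linear GCN layer with one neuron, weight $1$ and no bias. The graph embedding is $1$ on a regular graph and approximately $0.9888$ on the path with three nodes. Let the label say whether the embedding exceeds $0.99$. These two graphs get different labels, and this alone makes all of our lower bounds apply to this network. □

**Contributions.** Our results concern the GCNs of Section 2, with the set of allowed perturbations given in the input.

- We prove a dichotomy. A GCN is either constant up to ties, or its semifactual distance is $\mathbf{FP}^{\mathbf{NP}[\log n]}$-complete, already for bounded degree (Theorem 1). This holds over any prescribed set of rational features, such as one-hot vectors.
- In the second case, no polynomial-time algorithm achieves any approximation ratio unless $\mathbf P=\mathbf{NP}$. Under the Exponential Time Hypothesis, exhaustive search is optimal up to the constant in the exponent.
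- We separate the distance from the explanation. With the standard yes/no oracle, the membership of SG in $\mathbf{FP}^{\mathbf{NP}[\log n]}$ stated in [Alfano et al., 2026, Theorem 2] would imply $\mathbf P=\mathbf{NP}$. That class describes the optimal distance instead.
- We obtain corresponding results for counterfactuals (Theorem 2). Both theorems follow because every non-trivial GCN simulates all Boolean circuits (Theorem 3).

## 2 Preliminaries

Graphs $\mathcal G=(V,E,\mathbf X)$ are finite, non-empty, simple and undirected, and $|\mathcal G|=|V|$. A graph is *over* a set $\mathcal X$ of rational vectors if all its node features $\mathbf x_u$ belong to $\mathcal X$. We write $N[u]$ for the closed neighborhood of $u$, and $d_u=|N[u]|$.

A *GCN* $\Phi$ with $L\ge1$ layers computes $h_u^{(0)}=\mathbf x_u$ and

$$h_u^{(l)}=\sigma_l\Big(W_l\sum_{v\in N[u]}\frac{h_v^{(l-1)}}{\sqrt{d_ud_v}}+b_l\Big),\qquad \Phi(\mathcal G)=\frac1{|\mathcal G|}\sum_{u\in V} h_u^{(L)}.$$

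Here $\sigma_l(r)=\max(r,0)+\alpha_l\min(r,0)$ acts coordinatewise, which covers ReLU, leaky ReLU and the identity. An affine map or a ReLU multilayer perceptron, called the *head*, turns $\Phi(\mathcal G)$ into class logits. The *label* is the class with the largest logit, with ties broken by a fixed order. All parameters are rational and arithmetic is exact.

$\mathbf{FP}^{\mathbf{NP}[\log n]}$ is the class of functions computable in polynomial time with logarithmically many yes/no queries to an $\mathbf{NP}$ oracle. A search problem belongs to it if some such function solves it. A *metric reduction* makes one call to the target function, with polynomial-time pre- and post-processing. We use two known results.

- Computing the size of a maximum clique, or equivalently of a minimum vertex cover, is $\mathbf{FP}^{\mathbf{NP}[\log n]}$-complete under metric reductions [Krentel, 1988].
- Under the Exponential Time Hypothesis (ETH), 3-SAT has no $2^{o(r)}$-time algorithm, where $r$ is the number of variables plus clauses [Impagliazzo et al., 2001].

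## 3 Semifactual Explanations for a Fixed GCN

We use the problems of Alfano et al. [2026], but keep $\Phi$ fixed. An *instance* consists of a graph $\mathcal G=(V,E,\mathbf X)$ and a set $E^p$ of unordered node pairs. Put $n=|V|$ and $m=|E^p|$. A *perturbed graph* is a graph $(V,E',\mathbf X)$ with $E\triangle E'\subseteq E^p$, and its *distance* is $|E\triangle E'|$.

**Definition 1 (Explanation problems).** SG asks for a perturbed graph of maximum distance that has the label of $\mathcal G$. We denote this distance by $\mathrm{opt}$, and d-SG asks whether $\mathrm{opt}\ge k$. CG asks for a perturbed graph of minimum distance with a different label, if there is one.

**Definition 2 (Trivial GCN).** $\Phi$ is *trivial* on $\mathcal X$ if some class has a largest logit on every graph over $\mathcal X$.

If $\Phi$ is trivial and ties are broken in favor of that class, then SG is solved by applying all of $E^p$. On the other hand, $\Phi$ is non-trivial as soon as it gives two graphs over $\mathcal X$ different labels without ties.

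An instance is *$\Delta$-bounded* if $(V,E\cup E^p)$ has maximum degree at most $\Delta$.

**Proposition 1.** For fixed $\Phi$ and $\Delta$, labels of graphs of maximum degree at most $\Delta$ are computable in polynomial time.

*Proof.* All values lie in the fixed number field $\mathbb Q(\sqrt2,\dots,\sqrt{\Delta+1})$. Their coordinates have polynomial bit length because the depth is fixed. Arithmetic and sign tests in a fixed real number field take polynomial time. □

## 4 Computational Complexity

**Theorem 1.** Let $\Phi$ be a GCN that is non-trivial on $\mathcal X$. There is a constant $\Delta$ such that the following hold for $\Delta$-bounded instances over $\mathcal X$.

1. d-SG is $\mathbf{NP}$-complete, even for $k=1$. For every fixed $\eta\in(0,1)$, it is $\mathbf{NP}$-hard to distinguish $\mathrm{opt}=0$ from $\mathrm{opt}\ge m-m^\eta$.
2. Computing $\mathrm{opt}$ is $\mathbf{FP}^{\mathbf{NP}[\log n]}$-complete under metric reductions.
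3. SG is $\mathbf{FP}^{\mathbf{NP}[\log n]}$-hard, and it belongs to $\mathbf{FP}^{\mathbf{NP}[\log n]}$ if and only if $\mathbf P=\mathbf{NP}$.
4. SG can be solved with $2^{O(n)}$ evaluations of $\Phi$, and in polynomial time with $O(n)$ $\mathbf{NP}$ queries. Under ETH, it can be solved neither in time $2^{o(n)}$ nor in polynomial time with $o(n)$ queries.

**Theorem 2.** In the setting of Theorem 1, deciding whether a counterfactual exists is $\mathbf{NP}$-complete, and computing its distance is $\mathbf{FP}^{\mathbf{NP}[\log n]}$-complete. Items 3 and 4 also hold for CG.

Both follow from the next theorem, which is proved in Section 5.

**Theorem 3 (Simulation).** Let $\Phi$ be a GCN that is non-trivial on $\mathcal X$. There are a constant $\Delta$, a finite set $\mathcal X_0\subseteq\mathcal X$ and a polynomial-time algorithm with the following behavior. The input is a Boolean circuit $\Gamma$ with a unary weight $q_i\ge0$ on each input bit. The output is a $\Delta$-bounded instance over $\mathcal X_0$ with

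$$n=O\Big(|\Gamma|+\sum_i q_i\Big),\qquad m=42\sum_i q_i+S,$$

where $S=O(|\Gamma|)$ does not depend on the weights. The inputs $x$ with $\Gamma(x)=1$ are in bijection with

- the label-preserving perturbed graphs, if $\Gamma(\mathbf 0)=1$;
- the label-changing perturbed graphs, if $\Gamma(\mathbf 0)=0$.

The graph corresponding to $x$ has distance between $42\sum_i q_ix_i$ and $42\sum_i q_ix_i+S$.

*Proof of Theorem 1.* Proposition 1 puts d-SG in $\mathbf{NP}$. Binary search finds $\mathrm{opt}$ with $O(\log m)$ queries, and $m$ further queries determine an optimal graph. Since $m\le\Delta n/2$, this and exhaustive search give all the upper bounds. It also solves SG in polynomial time if $\mathbf P=\mathbf{NP}$.

Given a 3-CNF formula $\Theta$, add an input bit $x_0$ and put $\Gamma(x)=[x=\mathbf 0]\vee(x_0\wedge\Theta)$. If $\Theta$ is unsatisfiable, then $\mathcal G$ is the only label-preserving graph, so $\mathrm{opt}=0$. Otherwise $\mathrm{opt}\ge1$. If $x_0$ has weight $S^{\lceil1/\eta\rceil}$ and the other bits have weight $0$, then in the satisfiable case $\mathrm{opt}\ge m-S\ge m-m^\eta$. This proves item 1.

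For item 2, let $\Gamma$ test whether $x$ is a clique of a given graph, and give all bits the same weight $q>S$. The maximum clique size is $\lfloor\mathrm{opt}/(42q)\rfloor$. The same reduction gives the hardness in item 3.

Finally, use the reduction from 3-SAT with all weights $0$, so that $n$ is linear in the number of variables plus clauses. Under ETH, this excludes time $2^{o(n)}$. Suppose a polynomial-time algorithm solves SG with $r(n)$ queries. Run it, with a clock, on all $2^{r(n)}$ answer sequences. Some run outputs a label-preserving perturbed graph other than $\mathcal G$ if and only if $\Theta$ is satisfiable, and each output can be checked by Proposition 1. Thus $r(n)=O(\log n)$ implies $\mathbf P=\mathbf{NP}$, and $r(n)=o(n)$ contradicts ETH. □

*Proof of Theorem 2.* Repeat the proof with $\Gamma=x_0\wedge\Theta$, and with a circuit that recognizes the vertex covers of a graph having at least one edge. Both circuits reject $\mathbf 0$. □

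## 5 Simulation

Fix $\Phi$, non-trivial on $\mathcal X$. All graphs below are over $\mathcal X$.

We first replace the label by an additive score. We then find an edge that has almost no effect on the score by itself, but interacts with neighboring copies of itself. Copies of this edge become the variables of a constraint problem. The interactions are known only approximately, but symmetry forces all solutions to have exactly the same score.

### 5.1 From Labels to a Score

**Lemma 1.** There are classes $c_+\ne c_-$, rational $w$ and $\theta$, a point $h^*$ and $\rho>0$ such that, with

$$\varphi(\mathcal G)=\sum_u w\cdot h_u^{(L)},\qquad \psi(\mathcal G)=\varphi(\mathcal G)-\theta|\mathcal G|,$$

the following hold.

(a) If $\|\Phi(\mathcal G)-h^*\|<\rho$ and $\pm\psi(\mathcal G)>0$, then $\mathcal G$ has label $c_\pm$.

(b) There are graphs $\mathcal G_\pm$ with $\|\Phi(\mathcal G_\pm)-h^*\|<\rho/2$ and $\pm\psi(\mathcal G_\pm)>0$.

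*Proof.* The closure $\mathcal Z$ of the set of graph embeddings is convex, because disjoint unions realize all rational convex combinations. The label is determined by the signs of finitely many rational affine functions: the pre-activations and logit differences of the head, under all activation patterns. Those that are non-constant on $\mathcal Z$ cut its relative interior into chambers whose union is dense.

If all chambers had the same label, $\Phi$ would be trivial by continuity. Hence two chambers with different labels share a wall $w\cdot h=\theta$. Choose $h^*$ on this wall and on no other, and choose $\rho$ small. Part (b) holds because embeddings are dense in $\mathcal Z$. □

In particular, $\varphi(\mathcal G)/|\mathcal G|$ is not constant.

### 5.2 Templates and Port Vectors

A *template* $\tau$ has finitely many *types* $i$, each with a feature $x_i\in\mathcal X$ and a number $s_i>0$. It also has a symmetric non-negative matrix $A$ with positive row sums $D_i$. Put $P_{ij}=A_{ij}/D_i$ and

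$$y_i^{(0)}=s_ix_i,\qquad y_i^{(l)}=\sigma_l\big(W_l(Py^{(l-1)})_i+s_ib_l\big),$$

$$\varphi(\tau)=\sum_iD_is_i\,w\cdot y_i^{(L)},\qquad |\tau|=\sum_iD_is_i^2 .$$

A *weighted graph* is a template with $s_i=D_i^{-1/2}$. An ordinary graph is the case where $A$ is its adjacency matrix plus the identity. Then $y_u^{(l)}=h_u^{(l)}/\sqrt{d_u}$ by positive homogeneity of $\sigma_l$, so the two definitions of $\varphi$ and of $|\cdot|$ agree.

For the analysis, delete every neuron whose pre-activation is zero at all types of all templates. This does not change $\varphi$. Each remaining neuron with zero bias, say with row $r$ of $W_l$, has a *witness*: a type $j$ of some template with $r\cdot y_j^{(l-1)}\neq0$.

A template is *generic* if all pre-activations are non-zero at all types. This is an open condition on $(A,s)$.

**Lemma 2.** For every template $\tau$, there are generic templates $\tau'$ with $\varphi(\tau')/|\tau'|$ arbitrarily close to $\varphi(\tau)/|\tau|$ that contain a witness for every neuron with zero bias.

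*Proof.* Add witnessing templates to $\tau$ as new components, with their matrices multiplied by a small factor. Then add a much smaller positive number to all entries of $A$. The witnesses survive, and the ratio changes arbitrarily little.

Process the neurons in order of layers. Let the current neuron have row $r$ of $W_l$ and bias $b$, and put $\xi_j=r\cdot y_j^{(l-1)}$. Replace each type $i$ by twins $(i,\kappa)$, $\kappa=\pm1$, with the same feature, and set

$$A'_{(i,\kappa),(j,\kappa')}=\tfrac14A_{ij}\big(1+\varepsilon(\kappa\xi_j+\kappa'\xi_i)\big),\qquad s'_{(i,\kappa)}=s_i(1+\varepsilon\kappa b).$$

At $\varepsilon=0$, the states and the ratio are unchanged. The earlier layers are analytic in $\varepsilon$ near $0$, since their pre-activations are non-zero. Negating $\varepsilon$ exchanges the twins, so the first-order changes of their states are opposite and cancel in averages. If $\pi_i$ is the old pre-activation of the current neuron, the new one at $(i,\kappa)$ is therefore

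$$\pi_i+\varepsilon\kappa\Big(\sum_jP_{ij}\xi_j^2-\Big(\sum_jP_{ij}\xi_j\Big)^2+s_ib^2\Big)+O(\varepsilon^2).$$

Suppose $\pi_i=0$. The bracket is positive if $b\ne0$. If $b=0$, it equals $\sum_jP_{ij}\xi_j^2$, which is positive because $A$ is positive and there is a witness. So a small $\varepsilon>0$ makes this pre-activation non-zero everywhere. It also preserves positivity of $A$, the witnesses, and the non-vanishing of the neurons already processed. □

In a generic template, let $\Lambda_{l,i}$ be the diagonal matrix of slopes of $\sigma_l$ at type $i$. Define rescaled backpropagation vectors by

$$\gamma_i^{(L-1)}=s_iW_L^\top\Lambda_{L,i}w,\qquad \gamma_i^{(l-1)}=W_l^\top\Lambda_{l,i}(P\gamma^{(l)})_i\quad(1\le l<L).$$

The *port vector* of $i$ is $p_i=(y_i^{(0)},\dots,y_i^{(L-1)};\gamma_i^{(0)},\dots,\gamma_i^{(L-1)})$. The two recursions together read

$$p_i=M_ia_i+s_i\beta_i,\qquad a_i=(Pp)_i.\tag{1}$$

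Here $M_i$ and $\beta_i$ depend only on the feature and the activation signs of $i$:

- $M$ sends $(\bar y;\bar\gamma)$ to the vector with $y^{(l)}=\Lambda_lW_l\bar y^{(l-1)}$ and $\gamma^{(l-1)}=W_l^\top\Lambda_l\bar\gamma^{(l)}$ for $1\le l<L$, and other blocks zero.
- $\beta$ has $y^{(0)}=x$, $y^{(l)}=\Lambda_lb_l$ for $1\le l<L$, $\gamma^{(L-1)}=W_L^\top\Lambda_Lw$, and other blocks zero.

The pre-activations at $i$ are linear functions of $(a_i,s_i)$. Define the symmetric bilinear form

$$B(p,p')=\sum_{l=0}^{L-1}\big(\gamma^{(l)}\cdot y'^{(l)}+\gamma'^{(l)}\cdot y^{(l)}\big).$$

The definitions give three properties.

**(P1)** $B(Ma,a')=B(a,Ma')$.

**(P2)** Every product of $L$ matrices of the form $M$ is zero. Hence, for substochastic $P$, a system $p=MPp+f$ has the unique solution $\sum_{k<L}(MP)^kf$, and its maximum norm is $O(\|f\|_\infty)$. In this notation $M$ acts as $M_i$ at type $i$.

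**(P3)** Multiplying all $s_i$ by $\lambda>0$ preserves the signs and multiplies all port vectors by $\lambda$.

**Lemma 3.** In a generic weighted graph, the derivative of $\varphi$ with respect to the weight $A_{uv}=A_{vu}$, for $u\ne v$, is

$$B(p_u,p_v)-\tfrac12B(p_u,a_u)-\tfrac12B(p_v,a_v).$$

*Proof.* Put $\hat A_{ij}=A_{ij}/\sqrt{D_iD_j}$. By the chain rule, the gradient of $\varphi$ with respect to $(\hat Ah^{(l)})_i$ is $\sqrt{D_i}\,\gamma_i^{(l)}$. Consequently,

$$\mathrm d\varphi=\sum_{i,j}\sum_{l<L}\gamma_i^{(l)}\cdot y_j^{(l)}\Big(\mathrm dA_{ij}-A_{ij}\Big(\frac{\mathrm dD_i}{2D_i}+\frac{\mathrm dD_j}{2D_j}\Big)\Big).$$

Now set $\mathrm dA_{uv}=\mathrm dA_{vu}=\mathrm dD_u=\mathrm dD_v=1$ and all other differentials to zero. □

### 5.3 A Balanced Edge with Non-Zero Interaction

Let $U$ be the span, and $Q$ the convex hull, of all port vectors of generic templates. By (P3), $Q$ is a convex cone. Let $Q^\circ$ be its interior in $U$.

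A *cell* is a feature together with a sign for each neuron, such that the open convex cone

$$\Omega=\{(a,s)\in Q^\circ\times(0,\infty):\text{the pre-activations have these signs}\}$$

is non-empty. A cell determines $M$, $\beta$ and the space $R=MU+\mathbb R\beta$.

Every type $i$ of a generic template determines a cell, and $(a_i,s_i)$ lies in the closure of its cone. Indeed, adding a small vector of $Q^\circ$ to $a_i$ preserves the signs. In particular, $p_i\in R$.

**Lemma 4.** Every cell satisfies $R\subseteq U$. Moreover, $B$ does not vanish identically on $U\times U$.

*Proof.* Let $(a,s)\in\Omega$, and write $a=\sum_j\lambda_jp_j$ as a convex combination of port vectors. Take the disjoint union of their templates. Add a type with the feature of the cell and the number $s$, joined to each $j$ with weight $\varepsilon\lambda_j$. For small $\varepsilon$ the template is generic, and the new port vector tends to $Ma+s\beta$ as $\varepsilon\to0$. So $Ma+s\beta\in U$. Since $\Omega$ is open in $U\times\mathbb R$, we get $R\subseteq U$.

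Suppose now that $B$ vanishes on $U\times U$. Fix a feature $x$ and $s>0$. For $a=(\bar y;\bar\gamma)$, put $y^{(0)}=sx$ and $y^{(l)}=\sigma_l(W_l\bar y^{(l-1)}+sb_l)$, and define the continuous function

$$\Psi_{x,s}(a)=s\,w\cdot y^{(L)}+\sum_{l<L}\bar\gamma^{(l)}\cdot y^{(l)}.$$

Inside a cell, its derivative in a direction $\dot a\in U$ is $B(Ma+s\beta,\dot a)=0$. No pre-activation vanishes for all $a\in U$, because each neuron has a non-zero bias or, by Lemma 2, a witness in a generic template. So cells cover $Q^\circ$ except for finitely many hyperplanes. It follows that $\Psi_{x,s}$ is constant on the closure of $Q$, with value $\Psi_{x,s}(0)=cs^2$, where $c=w\cdot\sigma_L(b_L)$.

In every generic template, we then have

$$c|\tau|=\sum_iD_i\Psi_{x_i,s_i}(a_i)=\varphi(\tau)+\tfrac12\sum_{i,j}A_{ij}B(p_i,p_j)=\varphi(\tau).$$

By Lemma 2, $\varphi(\mathcal G)=c|\mathcal G|$ for every graph. This contradicts Lemma 1(b). □

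Consider two cells, and mark the objects of the second with primes. For arguments $(a,s,a',s')$, write $p=Ma+s\beta$ and $p'=M'a'+s'\beta'$, and define

$$F=B(p,p')-\tfrac12B(p,a)-\tfrac12B(p',a'),$$

$$\delta=M(p'-a)-\tfrac12s\beta,\qquad \delta'=M'(p-a')-\tfrac12s'\beta',\qquad J=B(\delta,\delta').$$

By Lemma 3, $F$ is the first-order effect of an edge. We will see that $J$ measures the interaction between two such edges. By (P1),

$$\partial_aF=B(\cdot,\delta),\qquad \partial_{a'}F=B(\cdot,\delta').\tag{2}$$

Call two cells *linked* if $B$ does not vanish identically on $R\times R'$.

**Lemma 5.** There are linked cells such that $F$ takes both signs on $\Omega\times\Omega'$.

*Proof.* Suppose not. For each linked pair, choose $\chi=\pm1$ with $\chi F\le0$ on $\Omega\times\Omega'$. Scaling one argument to zero gives $\chi B(p,a)\ge0$ on $\Omega$, and likewise on $\Omega'$.

The form $B(p,a)=B(Ma,a)+sB(\beta,a)$ is not identically zero on $\Omega$. Otherwise, polarization and (P1) would give $B(R,U)=0$, and the cell would have no link. Thus $\chi$ is determined by either cell of the pair, and we regard it as a sign of the cell. A cell with no link has $B(R,U)=0$, since the spaces $R'$ span $U$. Give such a cell the sign $+1$.

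In a generic template, put $k_i=\chi_iB(p_i,a_i)\ge0$ and

$$T_{ij}=\chi_iB(p_i,p_j)-\tfrac12k_i-\tfrac12k_j.$$

Then $T_{ij}\le0$: for linked cells it equals $\chi F$, and otherwise its first term is zero. On the other hand,

$$\sum_{i,j}A_{ij}T_{ij}=\sum_iD_ik_i-\sum_iD_ik_i=0.$$

So $T_{ij}=0$ whenever $A_{ij}>0$.

Take types $i$ and $j$ from any two generic templates. Scale the second template by $\lambda$ as in (P3), form the disjoint union, and add $\varepsilon>0$ to all entries of $A$. Letting $\varepsilon\to0$ gives

$$\lambda\chi_iB(p_i,p_j)=\tfrac12k_i+\tfrac12\lambda^2k_j\qquad\text{for all }\lambda>0.$$

Hence $B(p_i,p_j)=0$ for all port vectors, contradicting Lemma 4. □

**Lemma 6.** There are two cells and a point of $\Omega\times\Omega'$ at which $F=0$ and $J\ne0$.

*Proof.* Take the cells of Lemma 5, and regard $F$ and $J$ as quadratic forms on $(U\times\mathbb R)^2$.

The linear map $(\delta,\delta')$ is onto $R\times R'$. To see this, first set $s=s'=0$. Then $(p,p')$ ranges over $MU\times M'U$, and $(\delta,\delta')=(Mp',M'p)-(p,p')$. This also ranges over $MU\times M'U$, because $(p,p')\mapsto(Mp',M'p)$ is a nilpotent map of that space. Modulo that space, $(\delta,\delta')$ equals $-\frac12(s\beta,s'\beta')$, which gives the remaining directions.

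Since the cells are linked, $J$ takes both signs and thus has rank at least two. So $\{\mathrm dJ=0\}$ is a subspace of codimension at least two. Its complement in $\Omega\times\Omega'$ is dense and connected. By Lemma 5, $F$ therefore has a zero in $\Omega\times\Omega'$ at which $\mathrm dJ\ne0$.

Let $U_0=\{v\in U:B(v,U)=0\}$. Both $M$ and $M'$ preserve $U_0$, by (P1) and Lemma 4. At the chosen zero, $(\delta,\delta')\notin U_0\times U_0$, since otherwise $\mathrm dJ=0$. By (2), $\mathrm dF\ne0$, so $\{F=0\}$ is locally a smooth hypersurface.

Differentiating $J$ gives

$$\partial_aJ=B(\cdot,\,MM'\delta-M\delta'),\qquad \partial_{a'}J=B(\cdot,\,M'M\delta'-M'\delta).$$

Suppose $\mathrm dJ=\nu\,\mathrm dF$ at this point. Then $\nu\ne0$. By (2), $(\delta,\delta')$ is, modulo $U_0\times U_0$, an eigenvector with eigenvalue $\nu$ of

$$(v,v')\mapsto(MM'v-Mv',\ M'Mv'-M'v).$$

This map is nilpotent by (P2), a contradiction. So $J$ is not locally constant on the hypersurface, and it is non-zero at some nearby zero of $F$. □

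**Example 2.** For the network of Example 1, with $w=1$, we have $M=0$ and $p=(s,s)$. With $a=(r,r)$ and $a'=(r',r')$, we get $F=2ss'-sr-s'r'$ and $J=ss'/2$. The point $s=s'=r=r'=1$ satisfies Lemma 6. □

### 5.4 Realization by a Finite Gadget

A *site* is a graph with two distinguished non-adjacent nodes $u$ and $v$. Given a site, a 6-regular graph $H$ on $\{1,\dots,N\}$ and $\omega\in[0,1]^N$, define a weighted graph $\mathcal G_H(\omega)$ as follows.

- Take $N$ copies of the site.
- For each edge $ij$ of $H$, add the *coupling edges* $u_iv_j$ and $u_jv_i$.
- Give the pair $u_iv_i$ weight $\omega_i$.

All other edges, and the self-loops, have weight $1$. Write $\varphi(\omega)$ for the score, $\partial_i$ for $\partial/\partial\omega_i$, and $i\sim j$ for adjacency in $H$. The *view* of $i$ is the tree of walks of length at most $L$ from $i$ in $H$, with each walk labeled by the value of $\omega$ at its endpoint.

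**Lemma 7.** For every $\varepsilon>0$, there are a site, a number $\mu$ with $0<|\mu|<\varepsilon$, and a continuous function $g$ on $[0,1]$ with the following properties. For all $H$ and $\omega$, the weighted graph $\mathcal G_H(\omega)$ is generic, and:

(a) $\partial_i\varphi(\omega)$ depends only on the isomorphism type of the view of $i$;

(b) $\big|\partial_i\varphi(\omega)-g(\omega_i)-\mu\sum_{j\sim i}(\omega_j-\omega_i)\big|\le\varepsilon|\mu|$;

(c) $\big|\int_0^1g-\tfrac32\mu\big|\le\varepsilon|\mu|$.

*Proof.* Fix the cells and the point $(a,s,a',s')$ of Lemma 6, with their values $\delta,\delta',J$.

*Sources.* Choose finitely many port vectors whose convex hull contains $2a$ and $a'$ in its interior relative to $U$. After a small perturbation, their generic templates have positive rational $A$ and $s$. These vectors span $U$ and $J\neq0$, so one of them, $e$, satisfies $B(\delta,e)\neq0$.

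Let $T_0$ be a common denominator of the numbers $P_{ij}/s_i^2$ in these templates. For each such template and each multiple $T$ of $T_0$, there is a graph in which every node of type $i$ has exactly $TP_{ij}/s_i^2$ nodes of type $j$ in its closed neighborhood. To build it, take $ZD_is_i^2$ nodes of type $i$, for a suitably large and divisible $Z$, and use regular graphs within types and biregular graphs between types. The edge counts agree because $A$ is symmetric.

By (P3), nodes of type $i$ have port vector $p_i/\sqrt T$ and the signs of type $i$. With one such node chosen as its root, this graph is a *source of $p_i$ at scale $T$*.

*The site.* Choose a large integer $K$, and then a large multiple $t$ of $T_0$. Give $u$ and $v$ the features of the two cells, and join them to the roots of disjoint sources as follows.

- Join $v$ to $\lfloor t/s'^2\rfloor$ sources at scale $t$, whose template vectors average to $a'+o(1)$.
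- Join $u$ to $\lfloor t/(2s^2)\rfloor$ sources at scale $t$, whose template vectors average to $2a-e/(2\sqrt K)+o(1)$.
- Join $u$ to $\lfloor t/(2s^2)\rfloor$ *tuning sources* of $e$, with scales in $[Kt,9Kt]$ to be chosen later.

Constants in $O(\cdot)$ do not depend on $K$ or $t$, and $o(1)$ refers to $t\to\infty$ with $K$ fixed. All estimates are uniform in $H$, $\omega$ and the tuning scales.

*Signs.* Prescribe the signs of the two cells at the nodes $u_i$ and $v_i$, and the template signs in the sources. Solve (1) with the resulting $M$ and $\beta$. All degrees are at least a constant times $t$, so (P2) gives $\|p\|_\infty=O(t^{-1/2})$.

Attaching a source of scale $T$ changes only the equation at its root, and changes it by $O(t^{-1/2}/T)$. By (P2), all vectors in that source are within

$$O(t^{-1/2}/T)=o(T^{-1/2})\tag{3}$$

of their values in the detached source. Averaging over the neighbors of $u_i$ and $v_i$ gives

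$$\sqrt t\,(a_{u_i},s_{u_i})=\Big(a+\frac{\vartheta-1/2}{2\sqrt K}\,e,\ s\Big)+o(1),\qquad \sqrt t\,(a_{v_i},s_{v_i})=(a',s')+o(1),\tag{4}$$

where $\vartheta\in[1/3,1]$ is the average of $\sqrt{Kt/T}$ over the tuning sources. For large $K$ and $t$, all pre-activations therefore have the prescribed signs. By induction on the layer, the solution consists of the true port vectors, and $\mathcal G_H(\omega)$ is generic.

*Proof of (a).* By (P2), the vectors $a_{u_i}$ and $a_{v_i}$ are sums over walks of length at most $L$. Such a walk is specified by its moves inside sites and by a walk in $H$, and its term depends on the latter only through the values of $\omega$ along it. Lemma 3 now gives (a).

Define $g(r)=\partial_i\varphi(r,\dots,r)$. By (a), this does not depend on $H$ or $i$.

*Proof of (b).* Let $\delta_{u_i},\delta_{v_i}$ be the values of $\delta,\delta'$ at $(a_{u_i},s_{u_i},a_{v_i},s_{v_i})$. They are $O(t^{-1/2})$. Differentiating (1) gives

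$$\partial_jp=MP\,\partial_jp+f,\qquad f_{u_j}=\delta_{u_j}/D_{u_j},\quad f_{v_j}=\delta_{v_j}/D_{v_j},$$

with $f=0$ elsewhere. For $i\neq j$, Lemma 3 and (2) then yield

$$\partial_j\partial_i\varphi=\sum_{k=0}^{L-1}\ \sum_{o\in\{u_i,v_i\}}B\big(\delta_o,\,(P(MP)^kf)_o\big).$$

The term $k=0$ vanishes unless $i\sim j$. In that case it equals

$$\frac{B(\delta_{u_i},\delta_{v_j})}{D_{u_i}D_{v_j}}+\frac{B(\delta_{v_i},\delta_{u_j})}{D_{v_i}D_{u_j}}.$$

For $k\ge1$, consider the random walk with transition matrix $P$, whose entries are all $O(1/t)$. Starting from $u_i$ or $v_i$, it is in $\{u_j,v_j\}$ after $k+1$ steps with probability $O(t^{-2})$. Indeed, its first step out of site $i$ uses a coupling edge, which costs a factor $O(1/t)$. If that is not the last step, hitting $\{u_j,v_j\}$ at the last step costs another such factor. If it is the last step, step $k$ must hit $\{u_i,v_i\}$, at the same cost. Since $\|f\|_\infty=O(t^{-3/2})$, the terms with $k\ge1$ total $O(t^{-4})$.

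Put $\mu=2Js^2s'^2/t^3$. By (4), for $j\ne i$,

$$\partial_j\partial_i\varphi=\mu\,[i\sim j]+\big(O(K^{-1/2})+o(1)\big)t^{-3}.$$

This derivative is zero unless $j$ is among the at most $7^L$ vertices within distance $L$ of $i$. Integrating along the segment from $(\omega_i,\dots,\omega_i)$ to $\omega$ proves (b) for large $K$ and $t$. Also $|\mu|<\varepsilon$ for large $t$.

*Proof of (c).* Since $F(a,s,a',s')=0$, equations (2) and (4) give

$$t\int_0^1g=\frac{\vartheta-1/2}{2\sqrt K}\,B(\delta,e)+O(1/K)+o(1).$$

Start with all tuning scales equal to $Kt$, so that $\vartheta=1$. Raise one scale at a time by $T_0$ until all equal $9Kt$, so that $\vartheta=1/3$. For large $K$ and $t$, the first and last values of $\int g$ lie on opposite sides of $3\mu/2$.

Consider one step, performed in all sites at once. By (3), the port vector of the changed root moves by $O(t^{-3/2}/K)$. The equations (1) outside the changed sources stay the same, except that each $u_i$ receives this vector with coefficient $O(1/t)$. By (P2), $a_{u_i}$ and $a_{v_i}$ move by $O(t^{-5/2}/K)$. As $F$ is quadratic and its arguments are $O(t^{-1/2})$, the integral moves by $O(t^{-3}/K)=O(|\mu|/K)$. For large $K$, some choice of scales along the way satisfies (c). □

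### 5.5 From Approximate Scores to Exact Labels

A *formula* is a list of clauses, each consisting of three distinct Boolean variables. A *solution* sets exactly one variable of each clause to $1$. A formula is *cubic* if every variable occurs in three clauses and any two clauses share at most one variable.

A cubic formula with $N$ variables has $N$ clauses. Joining the variables that share a clause gives a 6-regular graph $H$. The *defect* of $z\in\{0,1\}^N$ is

$$\mathrm{def}(z)=\sum_{\text{clauses }C}\Big(\sum_{i\in C}z_i-1\Big)^2=N+\sum_{i:z_i=1}(n_i-3),$$

where $n_i$ counts the neighbors of $i$ with value $1$. The defect is a non-negative integer, and it vanishes exactly on solutions.

One solvable cubic formula has the nine points of $\mathbb F_3^2$ as variables and the lines in three directions as clauses. Any line in the fourth direction is a solution.

**Lemma 8.** Take a site from Lemma 7 with $\varepsilon\le1/(52\cdot7^L)$. There is a real algebraic constant $c_0$ such that, for every cubic formula and every $z\in\{0,1\}^N$,

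$$\frac{\mathrm{def}(z)}4\ \le\ \frac{\varphi(z)-\varphi(\mathbf 0)-c_0N}{\mu}\ \le\ \frac{3\,\mathrm{def}(z)}4 .$$

*Proof.* Let $I=\{i:z_i=1\}$. For $i\in I$, Lemma 7(b) and (c) give

$$\int_0^1\partial_i\varphi(\lambda z)\,\mathrm d\lambda=\tfrac32\mu-\tfrac12\mu(6-n_i)+r_i=\tfrac12\mu(n_i-3)+r_i,$$

with $|r_i|\le2\varepsilon|\mu|$. Summing over $I$,

$$\varphi(z)-\varphi(\mathbf 0)=\tfrac12\mu\big(\mathrm{def}(z)-N\big)+\sum_{i\in I}r_i .$$

Consider a variable whose three clauses are satisfied. If its value is $1$, all six neighbors have value $0$. If its value is $0$, exactly three neighbors have value $1$. Hence all $i\in I$ at distance greater than $L$ from every violated clause have the same view under $\lambda z$, in all cubic formulas. By Lemma 7(a), their errors $r_i$ equal a single constant $r^*$. The nine-variable formula shows that this view occurs, so $|r^*|\le2\varepsilon|\mu|$.

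At most $3\cdot7^L\,\mathrm{def}(z)$ variables are within distance $L$ of a violated clause. Moreover, summing over clauses gives $\big|3|I|-N\big|\le\mathrm{def}(z)$. Therefore

$$\Big|\sum_{i\in I}r_i-\frac{Nr^*}3\Big|\le\Big(12\cdot7^L+\frac23\Big)\varepsilon|\mu|\,\mathrm{def}(z)\le\frac{|\mu|}4\,\mathrm{def}(z).$$

This proves the inequalities with $c_0=r^*/3-\mu/2$. For a solution $z$ of the nine-variable formula, $c_0=(\varphi(z)-\varphi(\mathbf 0))/9$, which is algebraic. □

**Lemma 9.** There are a site, classes $c\ne c'$ and a finite set of graphs with the following property. Given a cubic formula with $N$ variables, one can compute in polynomial time a disjoint union $\Pi$ of $O(N)$ graphs from this set such that $\mathcal G_H(z)\sqcup\Pi$ has label $c$ if $z\in\{0,1\}^N$ is a solution, and label $c'$ otherwise.

*Proof.* We first show that the values of $\psi$ are dense in $\mathbb R$. They form an additive semigroup with elements of both signs. For values $x,y$ of opposite signs, there are positive integers $j,k$ with $jx+ky$ arbitrarily close to zero. Thus $-x$ is in the closure, and the closure is a group.

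Apply Lemma 8 to the nine-variable formula, with $z=\mathbf 0$ and with a solution. The two values of $\psi$ differ by a non-zero amount of size at most $27|\mu|/4$. Since $|\mu|$ can be arbitrarily small, the group is $\mathbb R$.

Now fix a site as in Lemma 8. By negating $(w,\theta)$ and exchanging the signs in Lemma 1 if necessary, assume $\mu>0$. Fix a rational $\zeta$ with $0<\zeta<\mu/4$. By density and compactness, there is a finite list of graphs such that every $r\in[0,|\psi(\mathcal G_-)|]$ satisfies $r+\psi(\mathcal G)\in(-\zeta,0)$ for some $\mathcal G$ in the list.

Given the formula, put $\psi^*=\psi(\mathcal G_H(\mathbf 0))+c_0N$, which is $O(N)$. Build $\Pi$ in three steps.

1. Take $CN$ copies of $\mathcal G_+$, where the constant $C$ is large enough that $\psi^*+\psi(\Pi)\ge0$.
2. Add copies of $\mathcal G_-$ for as long as this inequality remains true.
3. Add one graph from the list so that $\psi^*+\psi(\Pi)\in(-\zeta,0)$.

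This uses $O(N)$ graphs, and all computations take place in a fixed number field. By Lemma 8, $\psi(\mathcal G_H(z)\sqcup\Pi)$ is negative for solutions and positive for all other $z$.

The copies of $\mathcal G_\pm$ have at least $CN$ nodes, and their joint embedding is within $\rho/2$ of $h^*$. The other nodes number $O(N)$ and have bounded states, with constants independent of $C$. For large $C$, the whole embedding is thus within $\rho$ of $h^*$, and Lemma 1(a) applies. □

### 5.6 Encoding Circuits

*Proof of Theorem 3.* Assume that $\Gamma$ consists of NOT gates and AND gates with two distinct inputs, and that its output is not an input bit.

*A formula for the circuit.* Introduce a variable $o$, intended to be $0$. Use the following clauses.

- For each wire $x$, add a variable $\bar x$ and the clause $(x,\bar x,o)$.
- For a gate $r=\neg x$, add $(x,r,o)$.
- For a gate $r=x\wedge y$, add $(r,r_1,\bar x)$, $(r,r_2,\bar y)$ and $(r_1,r_2,r_3)$, with fresh variables $r_1,r_2,r_3$.

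When $o=0$, every input has exactly one extension to a solution, and this extension evaluates the circuit. For each input bit $x_i$, add $q_i$ further copies of $(x_i,\bar x_i,o)$.

*Making it cubic.* Replace each variable that has $k$ occurrences by a connected bipartite graph on $21k$ copies. It consists of a cycle that alternates between $9k$ positive and $9k$ negative copies, together with $3k$ further positive copies. Each of the latter is the center of a star on three negative copies, and these stars are disjoint.

Partition the edges of this graph into matchings of size three. For the cycle, split its two perfect matchings. For the stars, take them three at a time. For each matching, introduce a *link variable*, and turn each of its three edges into a clause consisting of the two endpoints and the link variable.

Finally, replace each original clause by nine copies, using every positive copy on a cycle exactly once. Every variable now occurs three times, and two clauses share at most one variable, so the formula is cubic. When all link variables are $0$, the positive copies of a variable must agree and its negative copies must take the opposite value. The solutions then correspond bijectively to those of the original formula.

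*The instance.* Freeze the link variables to $0$, the copies of $o$ according to $o=0$, and the copies of the output wire according to the value $1$. For an input $x$, let $z(x)$ take these frozen values and agree with the evaluation of the circuit elsewhere. The solutions that respect the frozen values are exactly the assignments $z(x)$ with $\Gamma(x)=1$.

With the site and padding of Lemma 9, output

$$\mathcal G=\mathcal G_H(z(\mathbf 0))\sqcup\Pi,\qquad E^p=\{u_iv_i:\ i\text{ is not frozen}\}.$$

The degrees are bounded by a constant, the features come from a fixed finite set, and $n=O(|\Gamma|+\sum_iq_i)$. The perturbed graphs correspond to the assignments that respect the frozen values. By Lemma 9, solutions have label $c$ and all other assignments have label $c'$. Since $z(\mathbf 0)$ is a solution exactly when $\Gamma(\mathbf 0)=1$, both bijections follow.

Each unit of $q_i$ adds $21$ copies of $x_i$ and $21$ copies of $\bar x_i$. These differ between $z(\mathbf 0)$ and $z(x)$ exactly when $x_i=1$. The remaining unfrozen variables number $S=O(|\Gamma|)$, independently of the weights. This gives the stated value of $m$ and the distance bounds. □

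## 6 Related Work

The problems studied here, including the perturbation set, are due to Alfano et al. [2026]. Their analysis follows the complexity-theoretic approach of Barceló et al. [2020] and the hardness result for node-level counterfactuals of Verma et al. [2024]. Artelt et al. [2025] survey the area and prove inapproximability results for counterfactuals.

The closest work on fixed networks is that of Sandrock et al. [2026]. They classify sufficient-reason, counting and counterfactual queries in data complexity, and give algorithms for bounded-aggregation GNNs on graphs of bounded treewidth. Their counterfactuals allow attribute flips and arbitrary edge deletions, so their problems differ from ours. Lu et al. [2025] prove $\mathbf{coNP}$-completeness of structural robustness verification. In both papers, the hard networks are constructed for the proof. Theorems 1 and 2 apply to every non-trivial network of a standard architecture. In form, they resemble the Rice-type lower bounds of Borchert and Stephan [2000] and Gamard et al. [2021].

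Several ingredients are classical. The squared penalty for exact cover is a standard Ising formulation [Lucas, 2014], and one-in-three encodings go back to Schaefer [1978]. The invariance of local computation under unfolding goes back to Angluin [1980]. Enumerating oracle answers is a standard argument in bounded-query complexity [Krentel, 1988], and Chen and Toda [1991] study the difference between computing optimal values and optimal solutions. The new part is the extraction of a usable gadget from arbitrary weights, with exact control of its error (Lemmas 2–8).

## 7 Conclusions

For the mean-pooled GCNs of Section 2, giving two graphs different untied labels is enough to make semifactual and counterfactual reasoning intractable in the worst case. Reducing the depth or width, removing the non-linearities, or restricting the features does not help unless the classifier becomes trivial.

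The degree bound and the gadget size depend on the network and may be very large. The proof also relies on exact arithmetic and on the freedom to prescribe $E^p$. We do not settle the factual case $E^p=E$, node classification, or other pooling functions.
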